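# Nash Equilibrium Generation And Lock-In In Arbitrary Finite Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Cittern and Edalat showed that, in games with two actions per agent, multiplying selected payoffs of softmax Q-learners almost surely turns a prescribed outcome into a strict Nash equilibrium. We extend this to arbitrary finite games, mixed populations of reinforced and reactive agents, and stochastic reinforcement. We also strengthen the conclusion: the agents eventually play the target in every round, and both the time to generate the equilibrium and the total number of off-target rounds have stretched-exponential tails. Geometric growth of the payoffs is unnecessary for this lock-in. It occurs under any history-dependent rule that eventually pays at least $\kappa\log_k N$ at the $N$th occurrence of the target, where $k$ is the exploration parameter and $\kappa>1$. The constant 1 is optimal for every discount factor. Converse results show that our conditions on the reinforced outcomes and on the reactive agents cannot be dropped.

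## 1 Introduction

Independent learners can settle on an outcome that is bad for all of them, and an outside party may wish to move them to a better one. Cittern and Edalat [3] proposed doing this by conditioning. Whenever certain outcomes occur, an external agent raises their payoffs, until a chosen target becomes a strict Nash Equilibrium (NE).

Their theorems concern two-action games in which either one agent or every agent is reinforced. They leave open larger action sets, initial equilibria in mixed strategies, and stochastic reinforcement. Moreover, convergence in their sense is a property of the payoff matrix. It does not say how long generation takes, or whether exploring agents go on to play the new equilibrium.

We settle these questions for the same learning algorithm (Theorem 4.1 and Corollary 4.2).

| | Cittern and Edalat [3] | This paper |
|---|---|---|
| Game | Two actions each, pure initial NE | Any finite game |
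| Reinforced agents | One or all | Any non-empty subset |
| Reinforcement | Fixed multiplier | Random and history-dependent |
| Conclusion | Target becomes a strict NE | Target is also eventually played forever |
| Growth of payoffs | Geometric | Logarithmic, with the optimal constant |
| Tail bounds | None | Stretched-exponential, for polynomial or faster growth |

The main obstacle is that Q-learning bootstraps. An action that is never reinforced still inherits value from the best action, so its Q value can be unbounded. Meanwhile the value of the target action can fall, and the agent's internal state can switch infinitely often. We show that the target action nevertheless keeps a probability bounded away from zero in all but finitely many rounds.

Section 2 reviews earlier work and Section 3 sets out the model. We prove convergence in Section 4 and the converse results in Section 5. Section 6 concludes.

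## 2 Related Work

The closest work is [3], from which we take the framework. Its Theorems 4.1 and 4.2 treat two agents, and its Theorems A.1 and A.2 treat $n$ agents. The arguments there rely on upper bounds for the Q values of non-target actions, which are unavailable in our setting. Theorem A.1 also needs an extra hypothesis when there are several reactive agents, and we identify the exact one in Section 5.2.

Payoff modification for rational players is studied in $k$-implementation [9] and, recently, in the game changer problem [5]. These are static design problems. For no-regret learners, Ma, Wu and Zhu [8] and Zhang et al. [13] obtain the target in all but a sublinear expected number of rounds, at vanishing average cost. Their results do not apply to fixed-temperature Q-learners, which can have linear regret and for which growing rewards are unavoidable (Theorem 5.3). Manipulation of Q-learners has also been studied through reward poisoning [14] and as a control problem for a strategic opponent [1].

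Several of our ideas have precedents. Borel–Cantelli arguments locate a logarithmic scale for Boltzmann exploration in [10], where rewards have fixed distributions and the temperature varies. Lock-in is analogous to Rubin's theorem on strongly reinforced urns [4]. Our use of Hardy's inequality [6] plays a role similar to the summation of learning-rate weights in [7].

## 3 Framework

The agents are $A=\{1,\dots,n\}$. Agent $i$ has a finite action set $B_i$ with $|B_i|\ge2$, and initial payoffs $U_i:B\to(0,\infty)$, where $B=\prod_iB_i$. We fix a target outcome $a^*\in B$ and assume nothing about the initial equilibria. The agents in a non-empty set $R\subseteq A$ are reinforced, and the others are reactive.

A round is a *hit* if its outcome is $a^*$, and a *miss* otherwise. We write $N_t$ and $W_t=t-N_t$ for the numbers of hits and misses in rounds $1,\dots,t$. A *deviation* is the choice of a non-target action by a reinforced agent.

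### 3.1 Reactive Agents

Reactive agents have fixed payoffs and may choose their actions by any rule based on the past. We call them *responsive* if there is an integer $d\ge0$ such that, for every $t>d$,

$$\text{no deviation in rounds } t-d,\dots,t-1\ \Longrightarrow\ \text{every reactive agent plays its target action in round } t. \tag{C1}$$

When $R=A$ this holds with $d=0$. It also holds for a single reactive agent that best responds to the empirical distribution of the others' last $d\ge1$ joint moves, provided its target action is a strict best response at $a^*$. The case $d=1$ is the Best Response to Last Move (BRTLM) strategy analysed in [3].

### 3.2 Reinforced Agents

Agent $i\in R$ has a current payoff matrix $M_i$, initially $U_i$. Its *Q-state* is the ordinal ranking of the entries of $M_i$, and belongs to a finite set $S_i$. It has an exploration parameter $k_i>1$, a discount factor $\delta_i\in[0,1)$, non-negative initial Q values, and a reinforcement set $\eta_i\subseteq B$. A round proceeds as follows.

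1. Independently of the others, each $i\in R$ in Q-state $s$ chooses action $b$ with probability proportional to $k_i^{Q_i(s,b)}$. Let $a$ be the outcome.
2. If $a\in\eta_i$, the external agent may replace $M_i(a)$ by any positive number.
3. Agent $i$ receives the resulting $M_i(a)$, moves to the resulting Q-state $s'$, and makes the Q-learning update [11]

$$Q_i(s,a_i)\leftarrow Q_i(s,a_i)+\frac{1}{n_i(s,a_i)}\Big(M_i(a)+\delta_i\max_bQ_i(s',b)-Q_i(s,a_i)\Big).$$

Here $n_i(s,a_i)$ counts the choices of $a_i$ in $s$, including the present one. We call $M_i(a)+\delta_i\max_bQ_i(s',b)$ the *sample*. Once updated, a Q value is the arithmetic mean of its samples, all of which are positive.

The *reinforcement rule* in step 2 may use the entire history and private randomness. The *multiplicative rule* of [3] always multiplies the entry by a fixed $r_i>1$. A *stochastic multiplicative rule* does so with conditional probability at least some fixed $\varrho>0$, and otherwise leaves the entry unchanged. We write $g_i(N)$ for the reward of agent $i$ at the $N$th hit.

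The reinforcement sets are *aligned* if

$$a^*\in\eta_i\subseteq\{a\in B:a_i=a_i^*\}\qquad\text{for all } i\in R. \tag{C2}$$

All the reinforcement sets allowed in [3] are aligned.

### 3.3 Alternative State Representations

Section 4 uses only the fact that the Q-state is a function of $M_i$ with finitely many values. Its results therefore also cover stateless learners and any finite quantisation of the payoffs. In Section 5 we use the ordinal representation.

## 4 Convergence

Our convergence criterion is (C1) together with (C2), and we assume both throughout this section. Section 4.1 studies one reinforced agent, whatever the others do. Section 4.2 combines the resulting estimates.

The letters $c,C,\gamma$ denote positive constants that may change from line to line. They depend on the game, on $R$ and $d$, and on the learners' parameters and initial values, but not on the reinforcement rule.

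**Definition 4.1.** *A random variable $X\ge0$ is* light *if $P(X>x)\le C\exp(-x^\gamma)$ for all $x\ge0$. A statement holds* beyond a light index *if it holds for all $j\ge X$, for some light $X$.*

Light variables have finite moments of all orders. Their finite sums, constant multiples and positive powers are light, so we may enlarge $X$ finitely often without comment. A statement that fails at index $j$ with probability at most $C\exp(-j^\gamma)$ holds beyond a light index, by a union bound.

We use the Azuma–Hoeffding inequality [2] in the following form. If $(\mathcal G_l)$ is a filtration and $Y_l\in[0,D]$ is $\mathcal G_{l+1}$-measurable, then for every fixed interval $I$,

$$P\Big(\Big|\sum_{l\in I}\big(Y_l-E[Y_l\mid\mathcal G_l]\big)\Big|>x\Big)\le2\exp\Big(-\frac{x^2}{2|I|D^2}\Big). \tag{1}$$

In particular, if the $Y_l$ are indicators with conditional means at least a constant $p>0$, then there is a light $X$ such that

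$$\sum_{l\le j}Y_l\ge pj/2-X\qquad\text{for all } j. \tag{2}$$

### 4.1 Estimates For A Single Agent

Fix $i\in R$ and $s\in S_i$, and drop the index $i$. Let $m=|B_i|$. Choose $H\ge1$ so that all initial Q values are at most $H$ and all entries of $U_i$ are at most $(1-\delta)H$.

A *visit* is a round that the agent begins in state $s$. The values $Q(s,\cdot)$ change only at visits. Let $Q_j(\cdot)$ be these values at the start of the $j$th visit, $\mathcal G_j$ the history at that moment, and $b_j$ the action chosen. Put

$$q_j=Q_j(a_i^*),\qquad z_j=\max_{b\ne a_i^*}Q_j(b),\qquad v_j=\max(q_j,z_j),\qquad \rho_j=v_j-Q_j(b_j).$$

A choice is *greedy* if $\rho_j=0$. If the $j$th visit never occurs, we take $\mathcal G_j$ to be the whole history and set all quantities and indicators attached to that visit to zero.

At every visit, the softmax rule gives

$$\frac{k^{Q_j(b)-v_j}}{m}\le P(b_j=b\mid\mathcal G_j)\le k^{Q_j(b)-v_j},\qquad P(\rho_j\ge y\mid\mathcal G_j)\le mk^{-y}. \tag{3}$$

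By (C2), a deviation earns an initial payoff and leaves the Q-state unchanged. Hence

$$b_j\ne a_i^*\ \Longrightarrow\ \text{the sample at visit } j\text{ is at most }(1-\delta)H+\delta v_j. \tag{4}$$

**Lemma 4.1.** *Let $\omega=2/(1-\delta)$. For every $j$,*

$$z_j\le H+\frac{\delta}{1-\delta}\max_{l\le j}\rho_l\qquad\text{and}\qquad\sum_{l\le j:\ b_l\ne a_i^*}v_l^\omega\le C\sum_{l\le j}(1+\rho_l^\omega).$$

*Proof.* Let $\bar\rho=\max_{l\le j}\rho_l$ and $Z=H+\delta\bar\rho/(1-\delta)$. Suppose a non-target action of value at most $Z$ is chosen at a visit $l<j$. By (4), its sample is at most $(1-\delta)H+\delta(Z+\bar\rho)=Z$. The first claim follows by induction.

For the second, fix $b\ne a_i^*$. List the values of $v$ and $\rho$ at those of the first $j$ visits where $b$ is chosen as $w_1,w_2,\dots$ and $e_1,e_2,\dots$. Put $\bar w_0=0$ and $\bar w_l=(w_1+\dots+w_l)/l$. Since a Q value is the mean of its samples, (4) gives

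$$w_l\le H+e_l+\delta\bar w_{l-1}.$$

Hardy's inequality [6, Theorem 326] states that $\|\bar w\|_\omega\le\frac{\omega}{\omega-1}\|w\|_\omega$ for non-negative sequences and $\omega>1$. Therefore

$$\|w\|_\omega\le\|(H+e_l)_l\|_\omega+\frac{2\delta}{1+\delta}\|w\|_\omega.$$

The sequences are finite and $2\delta/(1+\delta)<1$. We rearrange, raise to the power $\omega$, and sum over $b$. □

**Lemma 4.2.** *There are a constant $C_0$ and a light $X$ such that:*

1. *$z_j\le C(\ln(j+2)+X)$ at every visit $j$.*
2. *If the agent deviates at visit $j$, then*
$$q_j\le H+\frac{\log_k\big(j\ln^2(j+2)\big)+X}{1-\delta}. \tag{5}$$
3. *For all $j\ge X$,*
$$\sum_{l\le j:\ b_l\ne a_i^*}v_l^\omega\le C_0j. \tag{6}$$

*Proof.* By (3), the probability that $\rho_l>\log_k(l\ln^2(l+2))+x$ for some $l$ is at most

$$mk^{-x}\sum_{l\ge1}\frac1{l\ln^2(l+2)}\le Ck^{-x}.$$

Thus $\max_{l\le j}\rho_l\le\log_k(j\ln^2(j+2))+X$ for all $j$, with $X$ light. Parts 1 and 2 follow from Lemma 4.1, since $q_j\le v_j\le z_j+\rho_j$ at a deviation.

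For part 3, fix $j$ and let $Y_l=\min(\rho_l^\omega,j^{1/4})$. By (3) the conditional means of the $Y_l$ are bounded by a constant. By (1), $\sum_{l\le j}Y_l\le Cj$ except with probability $2\exp(-\sqrt j/2)$. The probability that $Y_l\ne\rho_l^\omega$ for some $l\le j$ is at most $jmk^{-j^{1/(4\omega)}}$. So $\sum_{l\le j}\rho_l^\omega\le Cj$ beyond a light index, and Lemma 4.1 applies. □

The next lemma is the central estimate. If the target action falls far behind, the leading actions are chosen often and lose value faster than it does.

**Lemma 4.3.** *There is a constant $L$ such that $v_j-q_j\le L+1$ beyond a light index.*

*Proof.* Call visit $l$ *$K$-high* if $v_l>q_l+K$. Fix $K\ge2H$ with $C_0K^{-\omega}\le1/(4m)$. We count three kinds of event: deviations at $K$-high visits, target choices, and greedy choices.

By (1) and a union bound, the following holds for $j$ beyond a light index. On every interval within $[1,j]$, each of the three counts is within $j^{2/3}$ of the sum of its conditional probabilities. Throughout the proof, $j$ is a visit that occurs and lies beyond a sufficiently large light index.

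*Step 1: the learning rate of the target action.* At a $K$-high visit every greedy action is a non-target action, so a deviation has probability at least $1/m$. By (6), at most $j/(4m)$ of the first $j$ visits are $K$-high deviations. The number of $K$-high visits is therefore at most $j/4+mj^{2/3}\le j/3$.

At every other visit the target action has probability at least $k^{-K}/m$. It is thus chosen at least $jk^{-K}/(2m)$ times in the first $j$ visits. After doubling the light index, we may apply this to every index in $[j/2,j]$. It follows that each target choice in that interval has learning rate at most $\beta/j$, where $\beta=4mk^K$.

*Step 2: the start of an excursion.* Put $\mu=(1-\delta)/2$, and choose $L\ge K$ such that

$$2\beta k^{-L}\le\frac{\mu}{2m^2}. \tag{7}$$

We may assume that visit $j$ is $L$-high. Let $\sigma<j$ be the last earlier visit that is not $L$-high. By Step 1 it exists, and $\sigma\ge j/2$.

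The target action is chosen at $\sigma$. Otherwise (4) would give $v_{\sigma+1}\le\max(v_\sigma,H)\le q_\sigma+L=q_{\sigma+1}+L$, contrary to the definition of $\sigma$. Hence $z_{\sigma+1}=z_\sigma\le q_\sigma+L$.

*Step 3: comparing the two declines.* For $\sigma<l\le j$ we have $v_l=z_l>2H$. By (4), a deviation at $l$ has a sample of at most $(1-\mu)z_l$. So $z_l$ is non-increasing on this range. As the learning rate is at least $1/j$, a non-target action chosen at $l$ is left with value at most $(1-\mu/j)z_l$.

Among any $m$ greedy choices in this range some action is repeated, because there are only $m-1$ non-target actions. At the repetition, $z$ equals the value of that action, and so has fallen by a factor of $1-\mu/j$ or more. Let $G$ be the number of greedy choices in $(\sigma,j)$, and $T$ the number of target choices in $[\sigma,j)$. Then

$$z_j\le(1-\mu/j)^{\lfloor G/m\rfloor}(q_\sigma+L),\qquad q_j+L\ge(1-\beta/j)^T(q_\sigma+L). \tag{8}$$

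The second inequality uses Step 1 and the positivity of the samples. Since $z_j>q_j+L$, and $1-x\ge e^{-2x}$ on $[0,1/2]$, we obtain $\mu\lfloor G/m\rfloor\le2\beta T$.

Let $w=j-\sigma-1$. By (3) and the concentration of the counts,

$$G\ge w/m-j^{2/3},\qquad T\le1+k^{-L}w+j^{2/3}.$$

With (7), this yields $\mu w/m^2\le\mu w/(2m^2)+Cj^{2/3}$. Therefore $T\le w+1\le Cj^{2/3}$.

Finally, (8) gives $q_j+L\ge(1-\beta T/j)z_j$, so that

$$v_j-q_j-L\le Cj^{-1/3}z_j.$$

By part 1 of Lemma 4.2, the right-hand side is at most 1 beyond a light index. □

**Corollary 4.1.** *There is a constant $p>0$ with the following property. Call a round* exceptional *if some reinforced agent gives its target action probability less than $p$. Then the total number $\Xi$ of exceptional rounds is light.*

*Proof.* Apply Lemma 4.3 and (3) to each of the finitely many pairs $(i,s)$. □

### 4.2 Reinforcing Any Set Of Agents

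We realise the choices using uniform variables $\xi_{i,t}$ on $[0,1]$, independent of each other and of the past. Agent $i$ chooses its target action in round $t$ exactly when $\xi_{i,t}$ is at most the softmax probability of that action.

Call round $t$ *lucky* if $\xi_{i,t}\le p$ for all $i\in R$. This has conditional probability $p_0=p^{|R|}$. A lucky round that is not exceptional contains no deviation.

Call a round $t>d$ *primed* if the preceding $d$ rounds contain no deviation. A *break* is a primed round that contains a deviation. By (C1), every primed round is either a hit or a break.

**Lemma 4.4.** *There is a light $X$ such that, for all $t$:*

1. *$N_t\ge ct-X$.*
2. *At least $cW_t-X$ of the first $t$ rounds are breaks.*
3. *For every $i\in R$ and $s\in S_i$, if $J$ of the visits of $i$ to $s$ up to round $t$ are primed, then at least $cJ-X$ of those visits are hits.*

*Proof.* For part 1, divide time into blocks of $d+1$ rounds. A block that is wholly lucky and has no exceptional round ends in a hit. Apply (2) to the wholly lucky blocks and subtract $\Xi$.

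For part 2, let $\tau_1<\tau_2<\cdots$ be the rounds containing a deviation, and let $D_t$ count those up to $t$. Each miss after round $d$ has a deviation in the same round or in one of the preceding $d$. Hence $W_t\le d+(d+1)D_t$.

Let $Y_l$ indicate that the $d$ rounds after $\tau_{l(d+1)}$ are all lucky, with $Y_l=1$ if that time is infinite. This window ends before $\tau_{(l+1)(d+1)}$. So the windows are disjoint, and (2) applies with conditional means at least $p_0^d$. If $Y_l=1$ and its window has no exceptional round, then $\tau_{l(d+1)+1}$, when finite, is a break. The number of breaks up to $t$ is therefore at least

$$\sum_{l\le(D_t-1)/(d+1)}Y_l-\Xi\ \ge\ cW_t-X.$$

For part 3, whether a round is a primed visit of $i$ to $s$ is known before the round is played. Let $Y_l$ indicate that the $l$th such round is lucky or never occurs. Apply (2) and subtract $\Xi$. □

By part 1, almost surely $g_i(N)$ is defined for every $N$. We introduce the non-decreasing function

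$$\underline g(x)=\inf\{g_i(N):i\in R,\ N\ge x\}.$$

A rarely visited Q-state may hold badly outdated values. We avoid estimating these by examining only the agent and state responsible for the most breaks.

**Lemma 4.5.** *There is a light $X$ with the following property. Whenever $W_t\ge X$, some agent $i\in R$ deviates, no later than round $t$, at its $j$th visit to some state $s$, where*

$$j\ge cW_t,\qquad q_j\ge c\,\underline g(cj),\qquad W_t\,\underline g(cW_t)\le Cj. \tag{9}$$

*Proof.* Take $X$ to be a large constant multiple of one plus the sum of the light variables in Lemmas 4.2 and 4.4, over all pairs $(i,s)$. Assign each break up to round $t$ to one deviating agent and its current state. By part 2 of Lemma 4.4, some pair $(i,s)$ receives $J\ge cW_t$ breaks.

Consider any of the last $\lceil J/2\rceil$ of these, and suppose it is the $l$th visit of $i$ to $s$. Let $u$ be the number of hits among the first $l$ visits. At least $J/2$ of these visits are primed, so part 3 of Lemma 4.4 gives $l\ge u\ge cW_t$. Also $l\le u+W_t$, and hence $u\ge cl$.

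The value $q_l$ is a mean of fewer than $l$ positive samples. At least $u/2$ of them come from hits whose index in the whole game is at least $u/2$. Consequently

$$q_l\ge\frac{u}{2l}\,\underline g(u/2)\ge c\,\underline g(cl).$$

Let $j$ be the visit at which the last of the $J$ breaks occurs. The first two claims follow on taking $l=j$. For the third, sum $v_l\ge q_l\ge c\,\underline g(cW_t)$ over the last $\lceil J/2\rceil$ breaks. By (6) and the inequality $v\le1+v^\omega$, the sum is at most $(1+C_0)j$. □

**Lemma 4.6.** *Fix $i\in R$, $\kappa>0$, and a play in which $g_i(N)\ge\kappa\log_{k_i}N$ for all large $N$. For each $\lambda\in[0,\kappa/(1-\delta_i))$ there is a number $K$, depending on the play, with the following property. If a state $s$ has been visited $j\ge K(W_{t-1}+1)$ times before round $t$, then at the start of that round*

$$Q_i(s,a_i^*)\ge\lambda\log_{k_i}j.$$

*Proof.* Drop the index $i$. The property holds for $\lambda=0$. We show that if it holds for $\lambda$ with constant $K$, then it holds for every $\lambda'\in[0,\kappa+\delta\lambda)$. This suffices, because the iterates of $\lambda\mapsto\kappa+\delta\lambda$ converge to $\kappa/(1-\delta)$.

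Fix $\varepsilon>0$ and let $j\ge K'(W_{t-1}+1)$, where $K'\ge\max(K,1)/\varepsilon$ is large. From the $j$ visits to $s$, discard:

- the misses, of which there are at most $\varepsilon j$;
- the hits whose index in the whole game is below $\varepsilon j$;
- the rounds $\tau$ whose successor state $s'$ had been visited fewer than $\varepsilon j$ times before $\tau$.

In the third case, round $\tau+1$ is a visit to $s'$ of index below $\varepsilon j+2$. There are therefore at most $|S|(\varepsilon j+2)$ such rounds.

Each remaining visit $\tau$ is a hit with reward at least $\kappa\log_k(\varepsilon j)$. Its successor state has had at least $\varepsilon j\ge K(W_{\tau-1}+1)$ visits, so the assumed property applies to that state. The sample at $\tau$ is thus at least $(\kappa+\delta\lambda)\log_k(\varepsilon j)$. Averaging over at most $j$ positive samples gives

$$Q(s,a_i^*)\ge\Big(1-(2+|S|)\varepsilon-\frac{2|S|}{j}\Big)(\kappa+\delta\lambda)\log_k(\varepsilon j).$$

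This is at least $\lambda'\log_kj$ if we first take $\varepsilon$ small and then $K'$ large. □

**Theorem 4.1.** *Under (C1) and (C2), the following hold for every reinforcement rule.*

**(a)** *There is a light $X$ such that $N_t\ge ct-X$ for all $t$.*

**(b)** *Almost surely, if $g_i(N)\to\infty$ for all $i\in R$, then $N_t/t\to1$.*

**(c)** *Almost surely, if*

$$\liminf_{N\to\infty}\frac{g_i(N)}{\log_{k_i}N}>1\qquad\text{for all } i\in R, \tag{10}$$

*then $a^*$ is played in all but finitely many rounds.*

**(d)** *Fix $\varepsilon\in(0,1]$, and let $\nu\in\{1,2,\dots,\infty\}$ be least such that $g_i(N)\ge N^\varepsilon$ for all $i\in R$ and $N\ge\nu$. Then the total number of misses satisfies $W_\infty\le C\nu+X'$, where $X'$ is light and the constants may depend on $\varepsilon$.*

*Proof.* Part (a) is in Lemma 4.4.

For (b) there is nothing to prove if $W_\infty<\infty$. Otherwise, Lemma 4.5 provides a visit index $j=j(t)\le t$ for every large $t$. Since $\underline g(x)\to\infty$, the third inequality in (9) gives

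$$j(t)/W_t\to\infty. \tag{11}$$

Thus $W_t/t\to0$.

For (c), suppose that (10) holds and $W_\infty=\infty$. Then (11) holds as well. Pass to a sequence of times $t\to\infty$ along which Lemma 4.5 selects the same pair $(i,s)$. By (10), Lemma 4.6 is available for some $\lambda>1/(1-\delta_i)$. By (11) it applies at the selected visit for all large $t$, because that visit occurs no later than round $t$. Hence

$$q_j\ge\lambda\log_{k_i}(j-1).$$

But the agent deviates at this visit, so (5) gives

$$q_j\le\frac{1+o(1)}{1-\delta_i}\log_{k_i}j.$$

As $j\to\infty$, this is a contradiction.

For (d), suppose that $W_t\ge X$ and take $j$ from Lemma 4.5. Either $cj<\nu$, or (9) and (5) give

$$c(cj)^\varepsilon\le q_j\le C(\ln(j+2)+X),$$

which forces $j\le C(1+X)^{1/\varepsilon}$. Since $W_t\le j/c$, we have in all cases $W_t\le X+C\nu+C(1+X)^{1/\varepsilon}$. Now let $t\to\infty$. □

The target cannot become a strict NE unless the target action of every reactive agent is a strict best response at $a^*$. With this necessary proviso we obtain equilibrium generation.

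**Corollary 4.2.** *Assume (C1), (C2) and the proviso above.*

1. *Almost surely, if $g_i(N)\to\infty$ for all $i\in R$, then $a^*$ is a strict NE from some round $T_{NE}$ onwards.*
2. *Under the multiplicative rule, or any stochastic multiplicative rule, both $T_{NE}$ and $W_\infty$ are light, with constants depending also on the $r_i$ and $\varrho$. In particular, both have finite moments of all orders.*

*Proof.* By (C2), the payoff to $i\in R$ for a unilateral deviation from $a^*$ never changes. Let $\nu'$ be the least index from which $g_i(N)>\max_aU_i(a)$ for all $i\in R$. Then $a^*$ is a strict NE whenever $N_t\ge\nu'$. By Theorem 4.1(a), $T_{NE}\le C(\nu'+X)$, which proves part 1.

For part 2, (2) gives $g_i(N)\ge U_i(a^*)\,r_i^{\varrho N/2-X}$ for all $N$, with $X$ light. So $\nu'$ is light, and so is the index $\nu$ of Theorem 4.1(d) with $\varepsilon=1$. □

For example, in the attachment game of [3, Section 5], the parent is reinforced and the child is responsive with $d=1$. For either reinforcement set simulated there, continued reinforcement makes the secure outcome permanent, and the expected number of other outcomes is finite.

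## 5 Tightness Results

We use the following device twice. Force some reinforced agents to repeat fixed actions while they update as usual. Let $\pi_t>0$ be the probability that their softmax rules assign to this joint choice in round $t$. By the chain rule, the probability that the unforced agents repeat those actions forever is the expectation of $\prod_t\pi_t$ in the forced process. It is positive if $\sum_t(1-\pi_t)<\infty$ almost surely in that process.

### 5.1 The Reinforcement Sets

**Theorem 5.1.** *Let $R=A$ and $a^*\in\eta_i$ for all $i$. A hit occurs almost surely under every reinforcement rule if and only if (C2) holds.*

*Proof.* Sufficiency follows from Theorem 4.1(a). Conversely, suppose that $b\in\eta_i$ is an outcome with $b_i\ne a_i^*$. Apply multiplicative reinforcement to $a^*$ for every agent and to $b$ for agent $i$, and change nothing else.

Force $i$ to play $b_i$. There are then no hits, so the other agents have constant payoffs and bounded Q values. Thus $b$ has conditional probability bounded below in every round. Almost surely it occurs at least $ct$ times by round $t$, for all large $t$.

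The Q-state of $i$ is eventually a fixed $s$, in which $b$ is ranked highest. The latest occurrence of $b$ alone then gives $Q_i(s,b_i)\ge U_i(b)r_i^{ct}/t$. The values of the other actions never change. Hence $\sum_t(1-\pi_t)<\infty$, and with positive probability the unforced process has no hit. □

### 5.2 The Reactive Agents

Suppose the reactive agents use BRTLM with fixed tie-breaking, and that their target actions are strict best responses at $a^*$. Suppose also that $a^*$ is not initially a strict NE. Split outcomes as $(x,y)$, where $x$ is the reinforced part. Then $y_{t+1}=f(x_t,y_t)$ for a fixed map $f$ with $f(x^*,y^*)=y^*$. We say that a rule *succeeds* if $a^*$ almost surely becomes a strict NE from every opening move $y_1$.

**Theorem 5.2.**

1. *The multiplicative rule succeeds for all aligned reinforcement sets if and only if every orbit of $y\mapsto f(x^*,y)$ reaches $y^*$.*
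2. *Some rule with aligned sets succeeds if and only if, from every $y$, some finite sequence of choices of $x$ leads to $y^*$. In that case the multiplicative rule with $\eta_i=\{a^*\}$ succeeds.*

*Proof.* Under (C2), the target cannot become a strict NE without a hit. This gives necessity in part 2.

For sufficiency in part 2, use the stated rule and fix $N$. Until the $N$th hit, all payoffs and Q values are bounded by a constant depending on $N$. So every $x$ has conditional probability bounded below. From any $y$, some sequence of at most $|B|$ choices produces a hit. The $N$th hit therefore occurs almost surely, and for large $N$ it makes $a^*$ a strict NE.

In part 1, the orbit condition gives (C1) with $d=|B|$, and Corollary 4.2 applies. Conversely, open on an orbit that avoids $y^*$, take $\eta_i=\{a:a_i=a_i^*\}$, and force the reinforced agents to play $x^*$.

The outcomes then follow an orbit of a map on a set of at most $|B|$ points. So the outcome of round $t$ has by then occurred at least $t/|B|$ times, and it pays agent $i$ at least $cr_i^{t/|B|}$. After $j$ visits to any Q-state, the target value there is at least $cr_i^{j/|B|}/j$, while the other values are unchanged. Summing over agents, states and visits gives $\sum_t(1-\pi_t)<\infty$. With positive probability there is no hit. □

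Strict best responses alone are not enough. Take three agents with two actions each. Agent 1 is reinforced, and earns 1 for its target action and 2 otherwise. Agents 2 and 3 are reactive, and earn 2 if both or neither of them play their target actions, and 1 otherwise. If they open at the non-target NE, they never leave it.

This game meets the stated hypotheses of [3, Theorem A.1] but not its conclusion. The proof there takes every reactive agent to follow the reinforced agent's last move. That assumption implies (C1) with $d=1$, so the intended case is covered by Corollary 4.2.

### 5.3 The Growth Rate

**Theorem 5.3.**

1. *If the rewards of some $i\in R$ are bounded by a constant, then $\limsup N_t/t<1$ almost surely. If they are at most $(1-\delta_i)\log_{k_i}t$ plus a constant in each round $t$, then $W_\infty=\infty$ almost surely.*
2. *For every $k>1$ and $\delta\in[0,1)$ there are a two-agent, two-action game satisfying (C1) and (C2), with one reinforced agent, and a rule such that almost surely*
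$$\liminf_{N\to\infty}\frac{g(N)}{\log_kN}\ge1\qquad\text{and}\qquad W_\infty=\infty.$$

*In particular, the strict inequality in (10) cannot be replaced by a weak one.*

*Proof.* For part 1, bounded rewards give bounded Q values. Deviations then have probability bounded below, and (2) applies. In the second case, induction bounds all Q values in round $t$ by $\log_{k_i}t$ plus a constant. The conditional probability of a deviation is then at least a constant times $1/t$. Lévy's extension of the Borel–Cantelli lemma [12, Theorem 12.15] states that adapted events almost surely occur infinitely often when their conditional probabilities have an infinite sum. This proves part 1.

For part 2, let the reactive agent always play its target action, which we make strictly dominant. Give the reinforced agent the payoff $1-\delta$ at $a^*$ and $(1-\delta)/2$ elsewhere. Set all initial Q values to 1, and take $\eta=\{a^*\}$. Write $q$ and $z$ for the current values of the target and non-target actions, and put $h(x)=1+\ln^2(x+1)$. At the $N$th hit, if there have been $l$ deviations so far, pay

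$$g(N)=(1-\delta)q+N\big(h(l)-q\big).$$

The following hold by simultaneous induction on the rounds:

- $1\le q\le h(l)$ and $z\le q$;
- $g(N)\ge(1-\delta)h(l)$, so the target stays the strictly largest entry and the Q-state never changes;
- each hit sets $q$ to exactly $h(l)$.

In particular, a hit always has conditional probability at least $1/2$.

Let $\tau_l$ be the round of the $l$th deviation, and $\zeta_l$ the value of $z$ just after it. Until the next deviation, the probability of deviating is at least $\frac12k^{\zeta_l-h(l)}$ in each round. So every $\tau_l$ is finite, and $W_\infty=\infty$. By Markov's inequality and the Borel–Cantelli lemma, almost surely

$$\tau_{l+1}-\tau_l\le l^2k^{h(l)-\zeta_l}\qquad\text{for all large } l. \tag{12}$$

The deviations numbered $\lceil l/2\rceil$ to $l$ occupy consecutive rounds with probability at most $2^{-\lfloor l/2\rfloor}$. Almost surely, then, a hit occurs between two of them for all large $l$, and the sample of the $l$th deviation is at least $\delta h(l/2)$. Averaging the samples gives $\zeta_l\ge(\delta-o(1))h(l)$. Since $\ln l=o(h(l))$, summing (12) yields

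$$\log_k\tau_{l+1}\le(1-\delta+o(1))h(l).$$

A hit between $\tau_l$ and $\tau_{l+1}$ has index $N\le\tau_{l+1}$ and reward at least $(1-\delta)h(l)$. The claim follows. □

## 6 Conclusion

We have shown that aligned reinforcement generates a prescribed strict NE in any finite game, provided the reactive agents are responsive and strictly prefer their target actions at the target. Unbounded growth of the target payoffs makes the target's frequency tend to one. Growth above the threshold $\log_kN$ makes play of the target permanent. Under deterministic or stochastic multiplicative reinforcement, the generation time and the number of misses have moments of all orders.

Some limits remain. The constants in our tail bounds are not optimised, and deteriorate exponentially in $|R|$ and $d$. Theorem 5.1 characterises the reinforcement sets that are safe under every rule, and does not classify the unaligned sets that happen to work under a particular rule. Similarly, the constant 1 in (10) is optimal over all rules, but the example showing this is adaptive and need not be monotone. For the fixed schedule $g_i(N)=U_i(a^*)+\kappa\log_{k_i}N$ applied to the target alone, with a common discount factor $\delta$, our results place the critical $\kappa$ in $[1-\delta,1]$. Its exact value for $\delta>0$ is left open.
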